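# A short proof of smooth and nonsmooth duality for the free time problem

Claude

*Autonomous unpublished manuscript*

**Summary.** Nour showed that the minimum cost of a free time control problem is the supremum, at the initial point, of the locally Lipschitz subsolutions of the Hamilton-Jacobi equation. We give a short proof under the same hypotheses. The dynamics have closed graph, nonempty compact convex values and linear growth. The state constraint is closed, the target is compact, the terminal cost is lower semicontinuous and bounded below, and some admissible trajectory has finite cost. The subsolutions come from a single convolution of the truncated, possibly discontinuous, value function of a problem on polygons. They are $C^\infty$, so the same argument proves the smooth duality, as well as the existence of a minimizer.

**Key words:** free time problems, duality, Hamilton-Jacobi inequality, differential inclusions, state constraints, mollification

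## 1 Introduction

Vinter [15] studied the minimization of a terminal cost $\ell(T,x(T))$ over the trajectories of a differential inclusion, under state and endpoint constraints and with $T\in[0,1]$. Continuing his work with Lewis [16], he embedded this problem in a linear one over measures. Convex duality then identified its value with a supremum over smooth subsolutions of the Hamilton-Jacobi equation.

Nour [11] obtained such a formula for the following autonomous problem, in which the horizon is unbounded:

$$(P)\ \begin{cases} \text{Minimize } T+\ell(x(T)) \text{ over } T\ge 0 \text{ and absolutely continuous } x(\cdot),\\ \dot x(t)\in F(x(t))\ \text{ a.e.},\quad x(0)=x_0,\\ x(t)\in A\ \ \forall t\in[0,T],\quad x(T)\in C. \end{cases}$$

His hypotheses, which we keep, are the following.

- **(H1)** $A\subset\mathbb R^n$ is closed and $C\subset\mathbb R^n$ is compact. The function $\ell:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $\ell\ge\omega$ for some $\omega\in\mathbb R$.
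- **(H2)** $F$ has closed graph and nonempty compact convex values. There are $\gamma,c>0$ such that $\|v\|\le\gamma\|x\|+c$ whenever $v\in F(x)$.
- **(H3)** Some admissible trajectory has finite cost.

Under (H2), a trajectory defined on $[0,+\infty[$ issues from every point [5, Section 4.1]. It therefore makes no difference whether the inclusion is imposed on $[0,+\infty[$, as in [11], or on $[0,T]$, as we do below.

We write $B(x;\varepsilon)$ for the open ball. Let $\psi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. A vector $\zeta$ belongs to the *proximal subdifferential* $\partial_P\psi(x)$ when, for some $\sigma\ge0$ and all $y$ near $x$,

$$\psi(y)\ge\psi(x)+\langle\zeta,y-x\rangle-\sigma\|y-x\|^2 .$$

The *limiting subdifferential* $\partial_L\psi(x)$ consists of the limits of sequences $\zeta_i\in\partial_P\psi(x_i)$ with $x_i\to x$. Let $\Psi$ be the class of locally Lipschitz functions $\psi$ such that

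$$1+\langle\zeta,v\rangle\ge0\qquad\forall x\in A,\ \ \forall\zeta\in\partial_L\psi(x),\ \ \forall v\in F(x),\tag{1}$$

$$\psi(x)\le\ell(x)\qquad\forall x\in C.\tag{2}$$

In [11], condition (1) is written with the augmented Hamiltonian $\bar h(x,\theta,\zeta)=\theta+\min_{v\in F(x)}\langle\zeta,v\rangle$. The argument $\theta=1$ is left implicit there; compare Lemma 7 and Corollary 2 of that paper.

**Theorem 1** (Nour [11]). *Under* (H1)–(H3), *problem $(P)$ has a minimizer, and*

$$\min(P)=\sup_{\psi\in\Psi}\psi(x_0).$$

As noted in [11], a test for optimality follows at once.

**Corollary 1.** *Under* (H1)–(H3), *an admissible trajectory is optimal if and only if its cost is the limit of $\psi_i(x_0)$ for some sequence $(\psi_i)$ in $\Psi$.*

The proof in [11] replaces $\ell$ by inf-convolutions and $F$ by locally Lipschitz multifunctions, penalizes both constraints, and adds a state variable. It then shows that the approximate values converge and that the approximate value functions are locally Lipschitz. Both inequalities rely on the proximal characterization of monotonicity along trajectories, and the smooth duality needs a further approximation based on Rademacher's theorem. The details are deferred to Clarke and Nour [6]. We have not seen the text of [6], and our comparison is with the argument as presented in [11].

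Our proof needs none of these steps. We let a polygon use any velocity of $F(a)$, $a\in A$, while it stays within $\varepsilon$ of $a$. The least cost of such polygons satisfies a one-step dynamic programming inequality along straight lines, and this inequality passes to convolutions with no error term. The least cost therefore need not be continuous: after truncation it is bounded and measurable, which is enough. One textbook formula of nonsmooth analysis is used, for the easy inequality only, and Remark 1 shows how to avoid even that.

The underlying ideas have clear precedents.

- Perturbing a problem so that its mollified value is an exact subsolution is Krylov's method of shaking the coefficients [8], [1]. Buckdahn, Goreac and Quincampoix [3] applied it to duality for stochastic control with Lipschitz coefficients.
- Enlarging an inclusion before smoothing is standard in converse Lyapunov theory [4], [14]. In that setting, Subbaraman and Teel [13] and Maghenem and Ghanbarpour [9] also smooth functions that are only semicontinuous.
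- Open enlargements of closed cone fields underlie the work of Bernard and Suhr [2]. Minguzzi [10] proves a Lorentzian analogue of smooth duality for such fields.
- Lemma 2 below is the classical closure argument for approximate trajectories; see [7, §7] and [5, Section 4.1].

What we add is a polygonal problem that relaxes the dynamics, both constraints and the terminal cost at once, and so reduces Theorem 1 to one convolution and one passage to the limit.

Section 2 contains the complete proof. Section 3 records the smooth duality and applies it to the minimal time function.

## 2 Proof of Theorem 1

The three lemmas of this section use only (H1), (H2) and the condition $x_0\in A$, which follows from (H3).

Let $\Phi$ be the class of $C^1$ functions $\varphi:\mathbb R^n\to\mathbb R$ such that $\varphi\le\ell$ on $C$ and

$$1+\langle\varphi'(x),v\rangle\ge0\qquad\forall x\in A,\ \ \forall v\in F(x).$$

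Let $\Phi_\infty$ consist of the $C^\infty$ members of $\Phi$. A proximal subgradient of a differentiable function equals its gradient. Hence $\partial_L\varphi(x)\subset\{\varphi'(x)\}$ when $\varphi$ is $C^1$, and so $\Phi_\infty\subset\Phi\subset\Psi$.

For $\varepsilon>0$, an *$\varepsilon$-polygon* is a continuous map $z:[0,T]\to\mathbb R^n$ together with a point $b\in C$, such that:

- there are times $0=t_0<\dots<t_N=T$ and *anchors* $a_1,\dots,a_N\in A$ for which, on each $[t_{i-1},t_i]$, the map $z$ has a constant velocity belonging to $F(a_i)$ and stays in $B(a_i;\varepsilon)$;
- $z(T)\in B(b;\varepsilon)$.

The case $N=0$, $T=0$ is allowed. The polygon *starts* at $z(0)$, and its *cost* is $T+\ell(b)$.

**Lemma 1.** *Let $\varepsilon>0$ and $r\in\mathbb R$. If no $\varepsilon$-polygon starting in $B(x_0;\varepsilon)$ costs less than $r$, then $\varphi(x_0)=r$ for some $\varphi\in\Phi_\infty$.*

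*Proof.* Let $u(y)\in[\omega,+\infty]$ be the infimum of the costs of the $\varepsilon$-polygons starting at $y$, and put $w=\min\{u,r\}$. Since the balls are open, a sufficiently small translate of an $\varepsilon$-polygon is again one, with the same anchors, point $b$ and cost. Each set $\{u<\lambda\}$ is therefore open, so $w$ is a bounded Borel function. It satisfies

$$w=r\ \text{ on } B(x_0;\varepsilon),\tag{3}$$

$$w\le\ell(b)\ \text{ on } B(b;\varepsilon),\quad\text{for } b\in C,\tag{4}$$

$$w(y)\le\tau+w(y+\tau v),\quad\text{for } a\in A,\ v\in F(a),\ \tau>0 \text{ and } y,\,y+\tau v\in B(a;\varepsilon).\tag{5}$$

Indeed, (3) is the hypothesis, and (4) comes from the polygons with $N=0$. For (5), place the segment from $y$ to $y+\tau v$, with anchor $a$, in front of any $\varepsilon$-polygon starting at $y+\tau v$. This gives $u(y)\le\tau+u(y+\tau v)$, and truncation at $r$ preserves the inequality.

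Choose a $C^\infty$ function $\rho\ge0$ with integral $1$ and support in $B(0;\varepsilon/2)$, and set

$$\varphi(x)=\int w(x-y)\,\rho(y)\,dy .$$

Then $\varphi$ is $C^\infty$. By (3), $\varphi(x_0)=r$, and by (4), $\varphi\le\ell$ on $C$.

Let $a\in A$, $v\in F(a)$, and let $\tau>0$ satisfy $\tau\|v\|<\varepsilon/2$. For $y$ in the support of $\rho$, both $a-y$ and $a-y+\tau v$ lie in $B(a;\varepsilon)$. Integrating (5) therefore gives

$$\varphi(a)\le\tau+\varphi(a+\tau v).$$

Dividing by $\tau$ and letting $\tau\downarrow0$, we obtain $1+\langle\varphi'(a),v\rangle\ge0$. $\square$

**Lemma 2.** *Let $s\in\mathbb R$. Suppose that for every integer $k\ge1$ some $\frac1k$-polygon starting in $B(x_0;\frac1k)$ costs less than $s+\frac1k$. Then $(P)$ has an admissible trajectory of cost at most $s$.*

*Proof.* Let $(z_k,b_k)$ be these polygons and $T_k$ their durations. Then $T_k<S:=s+1-\omega$. Extend $z_k$ to $[0,S]$ by the constant $z_k(T_k)$. By (H2),

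$$\|\dot z_k\|\le\gamma(\|z_k\|+1)+c\quad\text{a.e.},$$

so Gronwall's lemma shows that the $z_k$ are uniformly bounded and uniformly Lipschitz. By the Arzelà-Ascoli theorem, along a subsequence, $T_k\to T$ and $z_k$ converges uniformly to a Lipschitz arc $x$ with $x(0)=x_0$.

We have $b_k\to x(T)$. Thus $x(T)\in C$ and, by lower semicontinuity, $T+\ell(x(T))\le s$. If $0\le t<T$, then $z_k(t)$ is within $1/k$ of $A$ for large $k$, so $x(t)\in A$. Also $x(T)\in A$, by continuity if $T>0$ and because $x_0\in A$ if $T=0$.

It remains to check the inclusion at each $t\in\,]0,T[$ where $\dot x(t)$ exists. Fix $\eta>0$, and let $D$ be the closed $\eta$-neighborhood of $F(x(t))$, which is convex. Since $F$ is locally bounded with closed graph, there is $\delta>0$ such that $F(a)\subset D$ for all $a\in B(x(t);\delta)$.

Take $\tau\in\,]0,T-t[$ so small that $x([t,t+\tau])\subset B(x(t);\delta/2)$. For large $k$ we have $t+\tau<T_k$, and every anchor used by $z_k$ during $[t,t+\tau]$ lies in $B(x(t);\delta)$. The quotient

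$$\frac{z_k(t+\tau)-z_k(t)}{\tau}$$

is then a convex combination of points of $D$, so it belongs to $D$. Letting $k\to\infty$ and then $\tau\downarrow0$ gives $\dot x(t)\in D$. As $\eta$ is arbitrary, $\dot x(t)\in F(x(t))$. $\square$

For the opposite inequality we use the standard formula

$$\limsup_{y\to x,\ \tau\downarrow0}\frac{\psi(y+\tau v)-\psi(y)}{\tau}=\max_{\zeta\in\partial_L\psi(x)}\langle\zeta,v\rangle,\tag{6}$$

valid for every locally Lipschitz $\psi$ and all $x,v\in\mathbb R^n$. It expresses the fact that Clarke's generalized gradient is the convex hull of $\partial_L\psi(x)$ [5, Theorem 2.6.1].

**Lemma 3.** *If $\psi\in\Psi$ and $(T,x(\cdot))$ is admissible, then $\psi(x_0)\le T+\ell(x(T))$.*

*Proof.* By (H2), $x$ is Lipschitz on $[0,T]$, and hence so is $g=\psi\circ x$. For almost every $t$, both $g'(t)$ and $v=\dot x(t)\in F(x(t))$ exist. At such a $t$ we have $x(t-\tau)=x(t)-\tau v+o(\tau)$. The Lipschitz property of $\psi$, together with (6) and (1), gives

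$$-g'(t)=\lim_{\tau\downarrow0}\frac{\psi(x(t)-\tau v)-\psi(x(t))}{\tau}\le\max_{\zeta\in\partial_L\psi(x(t))}\langle\zeta,-v\rangle\le1 .$$

Integrating and using (2), we get $\psi(x_0)\le T+\psi(x(T))\le T+\ell(x(T))$. $\square$

*End of the proof of Theorem 1.* Put $s=\sup_{\varphi\in\Phi_\infty}\varphi(x_0)$. The constant $\omega$ belongs to $\Phi_\infty$, so Lemma 3 yields

$$\omega\le s\le\sup_{\varphi\in\Phi}\varphi(x_0)\le\sup_{\psi\in\Psi}\psi(x_0)\le\inf(P).\tag{7}$$

By (H3), $s$ is finite. No member of $\Phi_\infty$ takes the value $s+1/k$ at $x_0$. Lemma 1, with $\varepsilon=1/k$ and $r=s+1/k$, therefore shows that the polygons required by Lemma 2 exist. Hence some admissible trajectory costs at most $s$. This trajectory is a minimizer, and the last four terms of (7) are equal. $\square$

**Remark 1.** The estimate $g(T)-g(0)\ge-T$ in Lemma 3 can also be derived from the definitions, without (6). Let $K$ be a closed ball containing $x([0,T])$ in its interior, and let $L$ be a Lipschitz constant of $\psi$ on $K$. Consider the Lipschitz functions

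$$g_k(t)=\min_{y\in K}\{\psi(y)+k\|x(t)-y\|^2\}.$$

Choose a minimizer $y_k(t)$ and put $\zeta_k(t)=2k(x(t)-y_k(t))$. Comparison with $y=x(t)$ gives $\|x(t)-y_k(t)\|\le L/k$, so $\|\zeta_k(t)\|\le2L$ and $g_k\to g$. For large $k$ the point $y_k(t)$ is interior to $K$, and its minimality gives $\zeta_k(t)\in\partial_P\psi(y_k(t))$. Every cluster point of $\zeta_k(t)$ thus lies in $\partial_L\psi(x(t))$.

The function $t'\mapsto\psi(y_k(t))+k\|x(t')-y_k(t)\|^2$ touches $g_k$ from above at $t$, so $g_k'(t)=\langle\zeta_k(t),\dot x(t)\rangle$ a.e. These derivatives are uniformly bounded, and $\liminf_k g_k'(t)\ge-1$ a.e. by (1). Fatou's lemma gives the estimate.

## 3 Smooth duality

The subsolutions constructed above are already smooth. The smooth duality of [11, Corollary 2] therefore needs no further approximation, and it also holds when the value is infinite.

**Corollary 2.** *Assume* (H1), (H2) *and $x_0\in A$. Then*

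$$\inf(P)=\sup_{\varphi\in\Phi}\varphi(x_0)=\sup_{\varphi\in\Phi_\infty}\varphi(x_0),$$

*where the common value may be $+\infty$. If it is finite, the infimum is attained.*

*Proof.* The inequalities (7) do not require (H3). If $s=+\infty$, they give the result. If $s$ is finite, Lemmas 1 and 2 provide an admissible trajectory of cost at most $s$, exactly as before. $\square$

In particular, the sequence in Corollary 1 may be chosen in $\Phi_\infty$. For minimal time problems with a bounded horizon and Lipschitz dynamics, Oustry and Tacchi [12] deduced a $C^\infty$ duality from Vinter's theorem.

Finally, take $\ell=0$. Let $T_C^A(\alpha)\in[0,+\infty]$ be the least time in which a trajectory from $\alpha$ reaches $C$ without leaving $A$. If $A$ is closed, $C$ is compact and (H2) holds, then Corollary 2 gives, for every $\alpha\in A$,

$$T_C^A(\alpha)=\sup\big\{\varphi(\alpha):\ \varphi\in C^\infty(\mathbb R^n),\ \ \varphi\le0\text{ on }C,\ \ 1+\langle\varphi'(x),v\rangle\ge0\ \ \forall x\in A,\ \forall v\in F(x)\big\}.$$

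This is the formula that closes [11], with $C^\infty$ in place of $C^1$. The restriction $\alpha\in A$ cannot be dropped: at a point of $C\setminus A$ the left side is $+\infty$ and the right side is $0$.
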